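# HALFTONE MINIMIZERS AND SPIKE LIMITS OF UNCONSTRAINED AMBROSIO–TORTORELLI DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deblurring with a robust fidelity term and the Ambrosio–Tortorelli regularizer is meant to approximate a Mumford–Shah problem, which may have no solution. We ask what the global minimizers of the approximating functional look like as the edge width $\epsilon$ tends to zero. Images are periodic, of dimension $N\ge2$, with no bound on the gray levels. The answer is governed by the residual stiffness $o_\epsilon$. For $o_\epsilon=\epsilon^a$ with $1<a<2N+1$, the regularizer divided by an explicit factor $\lambda$ Γ-converges to the penalty $\sum|m_i|^{(N-1)/N}$ on measures $c+\sum m_i\delta_{x_i}$. Suppose also that the kernel is smooth and the data are noise-free, or that the kernel is band-limited and the data are arbitrary. Then every minimizer is within a power of $\epsilon$, in $L^1$, of a halftone: a constant background with round dots of one explicit amplitude. The minimum agrees up to $o(\lambda)$ with that of a nonconvex spike deconvolution problem. For $a>2N+1$, with another normalization, the exponent in the Γ-limit drops to $(N-2)/N$; in the plane this limit counts the spikes.

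**Key words.** variational image deconvolution, Ambrosio–Tortorelli functional, Γ-convergence, concentration, sparse spikes

**AMS subject classifications.** 49J45, 49N45, 94A08

**1. Introduction.** Variational restoration methods usually replace the functional of the model by one that is easier to minimize. The Mumford–Shah regularizer [16], which favors piecewise smooth images, is commonly replaced by the elliptic approximation of Ambrosio and Tortorelli [1]. Bar, Sochen and Kiryati [2, 3] combined this approximation with a modified $L^1$ fidelity term to remove blur and impulsive noise, and studied an iterative solver in [3]. The replacement is justified there by the stability of Γ-convergence under continuous perturbations.

To conclude that minimizers converge, one also needs compactness. In denoising it follows by truncating the gray levels, but with blur, truncation may increase the fidelity term. The difficulty is discussed by Fornasier and Ward [11], and Fornasier, March and Solombrino [10] showed by counterexamples that the sharp-interface problem is in general ill-posed. Positive results restrict the edge sets [10] or bound the gray levels a priori [13, 18]. The functional of [3] has neither restriction, yet it has minimizers whenever its residual stiffness $o_\epsilon$ is positive. What do these minimizers look like, and which problem do they approximately solve?

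We answer this for periodic images in dimension $N\ge2$. For every kernel and datum the minimizers become constant in measure, so they can only represent the image by concentrating (Theorem 1). This observation is elementary, and the main results describe the concentration. For $\epsilon^{2N+1}\ll o_\epsilon\ll\epsilon$, the rescaled regularizer Γ-converges to an $\ell^{(N-1)/N}$ penalty on spikes (Theorem 2). Suppose moreover that $o_\epsilon\ge\epsilon^a$ with $a<2N+1$, that the kernel is smooth, and that the fidelity term attains its infimum over measures. Then the minimizers are asymptotically halftones, and they nearly solve a nonconvex version of the spike deconvolution problem of [6] (Theorem 3). The threshold $\epsilon^{2N+1}$ in Theorem 2 is sharp (Theorem 4).

Concave energies of point masses are known to arise from droplet models [5, 8], from phase fields designed for transport networks [7], and, in the general theorem of Monteil and Pegon [15], from mass-preserving rescalings of first order Lagrangians of one field. These works are the closest to Theorems 2 and 4. Here there are two fields, the background is unknown, and in Theorem 2 the edges of a dot are much thinner than the dot. In addition, the rescaled energy of minimizers can diverge, so a Γ-limit alone does not describe them and estimates with rates are needed. We use the discovery of Dal Maso and Iurlano [9] that residual stiffness produces an edge cost affine in the jump, and the lower bound technique of Modica and Mortola [14]. To our knowledge, neither the spike limits of the Ambrosio–Tortorelli regularizer nor the halftone structure have been observed before.

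**2. Problem Statement.** Let $\Omega=\mathbb R^N/\mathbb Z^N$ with $N\ge2$. Periodicity replaces the Neumann conditions of [3] and makes the convolution unambiguous. Fix $\alpha,\beta>0$, $\eta\ge0$, and real functions $g,h\in L^1(\Omega)$ with $\int h=1$. The functional is

$$\mathcal F_\epsilon(u,v)=\Phi(u)+G_\epsilon(u,v),\qquad \Phi(u)=\int_\Omega\sqrt{(h*u-g)^2+\eta}\,dx,\tag{2.1}$$

where

$$G_\epsilon(u,v)=\int_\Omega\Theta\,dx,\qquad \Theta=\beta(v^2+o_\epsilon)|\nabla u|^2+\alpha\Big(\epsilon|\nabla v|^2+\frac{(1-v)^2}{4\epsilon}\Big).\tag{2.2}$$

Here $u,v\in H^1(\Omega)$. We take $0\le v\le1$, since truncating $v$ does not increase the energy. Throughout, $0<o_\epsilon\ll\epsilon$, where $\ll$ means that the ratio tends to zero.

The term $\Phi$ is defined on the space $\mathcal M$ of finite signed measures, and we put $\Phi_0=\inf_{\mathcal M}\Phi$. The integrand is Lipschitz and convex, so

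$$|\Phi(\mu)-\Phi(\mu')|\le\|h*(\mu-\mu')\|_1,\qquad \Phi(\mu)\ge\sqrt{\|h*\mu-g\|_1^2+\eta}.\tag{2.3}$$

Thus $\Phi(u)$ controls the mean of $u$, and $\mathcal F_\epsilon$ has minimizers by the direct method. Approximating $h$ by trigonometric polynomials shows that $\Phi$ is continuous along weak\* convergent sequences.

Let $\omega_N$ be the volume of the unit ball and $c_N=N\omega_N^{1/N}$ the isoperimetric constant. Define

$$p=\frac{N-1}N,\qquad \kappa=\sqrt{\frac{\beta o_\epsilon}{\alpha\epsilon}},\qquad M=\frac{N-1}\kappa,\qquad \lambda=\alpha Nc_NM^{-p}.\tag{2.4}$$

Then $\kappa,\lambda\to0$. In the plane,

$$p=\tfrac12,\qquad M=\sqrt{\alpha\epsilon/(\beta o_\epsilon)},\qquad \lambda=4\sqrt\pi\,(\alpha^3\beta\,o_\epsilon/\epsilon)^{1/4}.$$

To motivate (2.4), suppose that a jump of height $H$ costs $\alpha(1+\kappa H)$ per unit area, as [9] suggests. A round dot of mass $m$ and height $H$ then costs $\alpha c_N(1+\kappa H)(m/H)^p$. For every $m$ the best height is $M$, and the resulting cost is $\lambda m^p$.

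A *halftone* is a function $c+M\sum_i\sigma_i\mathbf 1_{B_i}$, with $c\in\mathbb R$, finitely many balls $B_i$, and signs $\sigma_i=\pm1$. The *spike deconvolution functional* is

$$\mathcal J_\lambda(\mu)=\Phi(\mu)+\lambda S(\mu),\qquad S(\mu)=\sum_i|m_i|^p\quad\text{if }\mu=c+\sum_im_i\delta_{x_i},\tag{2.5}$$

where $c$ is a constant and the countably many points $x_i$ are distinct. For other measures $S=+\infty$.

The penalty $S$ is subadditive, and $\sum|m_i|\le S(\mu)^{1/p}$. It is also sequentially weak\* lower semicontinuous (cf. [4]). Indeed, if $S\le C$ along a sequence, the $i$th largest atom has size at most $(C/i)^{1/p}$, which is summable. One can therefore pass to the limit atom by atom along a subsequence and apply Fatou's lemma.

We measure weak closeness by

$$\|\mu\|_*=\sup_{k\in\mathbb Z^N}\frac{|\hat\mu(k)|}{1+|k|}.$$

This norm metrizes weak\* convergence on bounded sets and is at most the total variation. Moving a mass $m$ by a distance $\ell$ changes a measure by at most $2\pi\ell|m|$ in this norm.

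Two known inequalities will be used. The Sobolev–Poincaré inequality states that

$$\|f\|_{1/p}\le C\|\nabla f\|_1\quad\text{if } f\in W^{1,1}(\Omega),\ |\{f=0\}|\ge\tfrac12.\tag{2.6}$$

The quantitative isoperimetric inequality [12] states that for $A\subset\mathbb R^N$ with $0<|A|<\infty$ there is a ball $B$ with $|B|=|A|$ and

$$\Big(\frac{|A\triangle B|}{|A|}\Big)^2\le C\Big(\frac{\operatorname{Per}(A)}{c_N|A|^p}-1\Big).\tag{2.7}$$

Below, $\epsilon$ is small, limits are taken along sequences, and $C$ denotes constants independent of $\epsilon$.

**3. Construction of the Dots.** Finitely many pairs $(u_i,v_i)$ can be superposed by setting $u=\sum u_i$ and $v=\min v_i$. The weight $v^2+o_\epsilon$ is at most each $v_i^2+o_\epsilon$, and the terms of (2.2) involving only $v$ are subadditive. Minkowski's inequality therefore gives

$$G_\epsilon(u,v)^{1/2}\le\sum_iG_\epsilon(u_i,v_i)^{1/2}.\tag{3.1}$$

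If the $u_i$ have disjoint supports, then $G_\epsilon(u,v)\le\sum_iG_\epsilon(u_i,v_i)$. Also, $G_\epsilon(c+tu,v)\le G_\epsilon(u,v)$ for $|t|\le1$.

LEMMA 1. *Let $m>0$, define $r$ by $M\omega_Nr^N=m$, and suppose that $r_1:=r+2(N-1)\epsilon<1/2$. There is a pair $(b,v_b)$, called a dot of mass $m$, such that $b\ge0$ is supported in $\{|x|\le r_1\}$, $\int b=m$, and*

$$G_\epsilon(b,v_b)\le\alpha N^2\omega_N(r+C\epsilon)^{N-1}=\lambda m^p(1+C\epsilon/r)^{N-1}.$$

*Proof.* Identify $\Omega$ with $[-\frac12,\frac12]^N$ and let $A=\{r\le|x|\le r_1\}$. Let $b$ be continuous, constant on $B_r$, affine in $|x|$ on $A$, and zero elsewhere, with integral $m$. Its height is at most $M$. Put $v_b=1-\exp(-\operatorname{dist}(x,A)/(2\epsilon))$.

On $A$ we have $v_b=0$ and $|\nabla b|\le1/(2\kappa\epsilon)$. Since $\beta o_\epsilon=\alpha\epsilon\kappa^2$, this gives $\Theta\le\alpha/(2\epsilon)$. Hence $A$ contributes at most $\alpha(N-1)N\omega_Nr_1^{N-1}$.

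At distance $t>0$ from $A$ we have $\Theta=\alpha e^{-t/\epsilon}/(2\epsilon)$. These points lie on at most two spheres of radius at most $r_1+t$. The remaining contribution is thus at most

$$\alpha N\omega_N\int_0^\infty(r_1+t)^{N-1}e^{-t/\epsilon}\,\frac{dt}\epsilon\le\alpha N\omega_N(r+C\epsilon)^{N-1}.\qquad\square$$

LEMMA 2. *Let $G=G_\epsilon(u,v)$ and let $c$ be a median of $u$. Then*

$$\int_\Omega\min(|u-c|,2)\,dx\le C\sqrt G,\qquad |\{|u-c|>1\}|\le C(G^{1/p}+\epsilon G).$$

*Proof.* Put $\Psi(t)=1-(1-t)^2\le2t$. Since $\Theta\ge\alpha(1-v)|\nabla v|$,

$$\int|\nabla\Psi(v)|\le CG,\qquad \int(1-\Psi(v))=\int(1-v)^2\le C\epsilon G.\tag{3.2}$$

Let $y=\min((u-c)_\pm,2)$, for either sign, and let $f=\Psi(v)y^2$. By (2.6) and (3.2),

$$\|f\|_{1/p}\le CG+C\int yv|\nabla u|\le CG+C\sqrt G\,\|y\|_2,\qquad \|y\|_2^2\le\|f\|_{1/p}+C\epsilon G.$$

Hence $\|f\|_{1/p}+\|y\|_2^2\le CG$, which gives the first bound. The second follows from $\{y>1\}\subset\{f>3/4\}\cup\{v<1/2\}$. □

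THEOREM 1. *Let $(u_\epsilon,v_\epsilon)$ minimize $\mathcal F_\epsilon$, and let $c_\epsilon$ be a median of $u_\epsilon$. Then $\min\mathcal F_\epsilon\to\Phi_0$, $G_\epsilon(u_\epsilon,v_\epsilon)\to0$, and $u_\epsilon-c_\epsilon\to0$ in measure. If $\hat h$ has no zeros, then $h*u_\epsilon\to g$ in $L^1$.*

*Proof.* By Lemma 1, a finite combination of Dirac masses is a weak\* limit of sums of signed dots whose energy tends to zero. Such combinations are sequentially weak\* dense in $\mathcal M$, so $\limsup\min\mathcal F_\epsilon\le\Phi_0$. Since $\Phi\ge\Phi_0$, the first two claims follow, and Lemma 2 gives the third. If $\hat h$ has no zeros, the range of the convolution is dense in $L^1$. Then $\Phi_0=\sqrt\eta$, and (2.3) applies. □

In the last case, the noise in $g$ is reproduced along with the signal.

**4. Convergence of the Rescaled Regularizer.** In this section we assume that

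$$\epsilon^{2N+1}\ll o_\epsilon\ll\epsilon,\qquad\text{so that}\qquad \tau:=\kappa^{1/(4N)}+\big(\epsilon\kappa^{-1/N}\big)^{1/2}\to0.\tag{4.1}$$

We allow a mass scale $R\in[1,\kappa^{-1/2}]$, and all estimates are uniform in $R$. The corresponding length $\rho=(\kappa R)^{1/N}$ satisfies

$$\lambda R^p=\text{const}\cdot\rho^{N-1},\qquad \rho\le\tau^2,\qquad \epsilon\le\tau^2\rho.\tag{4.2}$$

A *grid* is a partition of $\Omega$ into cubes by equally spaced coordinate hyperplanes, with spacing $\ell=1/\lceil1/\tau\rceil\in[\tau/2,\tau]$.

The first lemma determines both the shape and the height of a dot.

LEMMA 3. *Let $0\le z\in BV(\mathbb R^N)$ and $y=\frac1{N-1}\int(z-1)_+$. Then*

$$d:=\frac{|Dz|(\mathbb R^N)}{Nc_N}-y^p\ge0,$$

*and there is a ball $B$ of volume $y$ such that*

$$\|(z-1)_+-(N-1)\mathbf 1_B\|_1\le Cy^{1-p/2}d^{1/2}.$$

*Proof.* The case $y=0$ is trivial, and by dilation we may take $y=1$. Put

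$$V(t)=|\{z>t\}|,\qquad P(t)=\operatorname{Per}(\{z>t\})/c_N\ge V(t)^p,\qquad V=V(1)>0.$$

Since $\int_1^\infty V(t)\,dt=N-1$, the coarea formula gives

$$Nd\ge\int_0^1\big(P(t)-V^p\big)dt+\int_1^\infty\big(V(t)^p-V^{p-1}V(t)\big)dt+\big(V^p+(N-1)V^{p-1}-N\big).\tag{4.3}$$

Both integrands are nonnegative. As a function of $V$, the last term has derivative $pV^{p-2}(V-1)$, vanishes at $1$, and tends to infinity at $0$ and $\infty$. Thus $d\ge0$. If $d>1$, any ball of volume one will do. Otherwise $1/C\le V\le C$ and $|V-1|\le C\sqrt d$.

Let $A=\{z>1\}$. Since $x^p-x\ge x(1-x)/N$ on $[0,1]$, the second term of (4.3) yields

$$\int_A\int_A|z(x)-z(x')|\,dx\,dx'=2\int_1^\infty V(t)(V-V(t))\,dt\le Cd.$$

The mean of $z-1$ on $A$ is $(N-1)/V$. Therefore $\|(z-1)_+-(N-1)\mathbf 1_A\|_1\le C\sqrt d$.

The first term of (4.3) provides $t\in(0,1)$ with $V^p\le V(t)^p\le P(t)\le V^p+Nd$. The set $\{z>t\}$ thus differs from $A$ by a volume of at most $Cd$. By (2.7), it differs from a ball by a volume of at most $C\sqrt d$. Take for $B$ the concentric ball of volume one. □

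Next we combine $u$ and $v$ into a single function to which Lemma 3 applies.

LEMMA 4. *Let $G:=G_\epsilon(u,v)\le\lambda R^p$ and let $c$ be a median of $u$. There are a measure $\mu=c+\sum m_i\delta_{x_i}$, a halftone $U$ with background $c$, and a number $\Delta\ge0$ such that*

$$S(\mu)+\Delta\le G/\lambda+C\tau R^p,\tag{4.4}$$

$$\|u-c\|_1\le CR,\qquad\|u-\mu\|_*\le C\tau R,\tag{4.5}$$

$$\|u-U\|_1\le C\tau R+CR^{1-p/2}\Delta^{1/2}.\tag{4.6}$$

*Proof.* We may take $c=0$. By Lemma 2 and (4.2), $|\{|u|>1\}|\le C\rho^N$. Let $\chi(t)$ equal $-1$ for $|t|\le1$, $2|t|-3$ for $1\le|t|\le2$, and $1$ for $|t|\ge2$. Define

$$\tilde v=\frac{(v-\kappa)_+}{1-\kappa}\le v,\qquad Z=\frac{1+\chi(u)\Psi(\tilde v)}2+\kappa(|u|-2)_+\ge0.$$

We claim that almost everywhere

$$|\nabla Z|\le\frac{\Theta}{\alpha(1-\kappa)^2}+2v|\nabla u|\,\mathbf 1_{\{|u|>1\}}.\tag{4.7}$$

On $\{v\le\kappa\}$ we have $|\nabla Z|\le\kappa|\nabla u|$, while

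$$\Theta/\alpha\ge\epsilon\kappa^2|\nabla u|^2+(1-\kappa)^2/(4\epsilon)\ge(1-\kappa)\kappa|\nabla u|.$$

On $\{v>\kappa\}$, the part of $\nabla Z$ containing $\nabla v$ is bounded by $(1-v)|\nabla v|/(1-\kappa)^2$. The coefficient of $\nabla u$ vanishes for $|u|<1$. Its size is $\Psi(\tilde v)\le2v$ for $1<|u|<2$, and $\kappa<v$ for $|u|>2$. This proves (4.7). Integrating and using the Cauchy–Schwarz inequality, we get

$$\alpha\int|\nabla Z|\le G+C\kappa\rho^{N-1}+C\rho^{N-1/2}\le G+C\tau\rho^{N-1}.\tag{4.8}$$

Since $\{Z>1\}\subset\{|u|>2\}$, Hölder's inequality and (2.6) give

$$\int(Z-1)_+\le C\rho\,\|(Z-1)_+\|_{1/p}\le C\rho^N.$$

On $\{|u|\le1\}$ we have $Z=\frac12(1-\tilde v)^2\le C(1-v)^2$. With (3.2), it follows that $\int Z\le C\rho^N$.

Put $s=\operatorname{sign}(u)(Z-1)_+/\kappa$. Where $|u|\ge2$ we have $Z-1=\kappa(|u|-2)-\frac12(1-\tilde v)^2$. Hence, everywhere,

$$|u-s|\le\min(|u|,2)+C(1-v)^2/\kappa.$$

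By Lemma 2, (3.2) and (4.2),

$$\|s\|_1\le CR,\qquad \|u-s\|_1\le C\rho^{(N-1)/2}+C\epsilon\rho^{N-1}/\kappa\le C\tau R.\tag{4.9}$$

Averaging over translations, choose a grid such that the integral of $Z$ over all faces is at most $N\ell^{-1}\int Z\le C\tau\rho^{N-1}$. For each cube $Q$, regard $z_Q=Z\mathbf 1_Q$ as a function on $\mathbb R^N$. By (4.8),

$$\alpha\sum_Q|Dz_Q|(\mathbb R^N)\le G+C\tau\rho^{N-1}.\tag{4.10}$$

Let $x_Q$ be the center of $Q$, and set

$$m_Q=\int_Qs,\qquad\bar m_Q=\int_Q|s|,\qquad\Delta_Q=\frac\alpha\lambda|Dz_Q|(\mathbb R^N)-|m_Q|^p.$$

Take $\mu=\sum m_Q\delta_{x_Q}$ and $\Delta=\sum\Delta_Q$. Then (4.10) gives (4.4), and (4.9) gives (4.5).

Finally, apply Lemma 3 to $z_Q$, for which $y=\bar m_Q/M$. In view of (2.4), it gives $\Delta_Q\ge\bar m_Q^p-|m_Q|^p\ge0$ and a ball $B_Q$ with

$$\big\||s|\mathbf 1_Q-M\mathbf 1_{B_Q}\big\|_1\le C\bar m_Q^{1-p/2}\Delta_Q^{1/2}.$$

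Choose $\sigma_Q=\pm1$ with $\sigma_Qm_Q=|m_Q|$. Since $1-x\le((1-x^p)/p)^{1/2}$ on $[0,1]$,

$$\int_Q\big|s-\sigma_Q|s|\big|=\bar m_Q-|m_Q|\le C\bar m_Q^{1-p/2}\Delta_Q^{1/2}.$$

The balls have radius at most $C\rho$, so they project to balls of $\Omega$. Let $U=M\sum\sigma_Q\mathbf 1_{B_Q}$. We sum the last two estimates by the Cauchy–Schwarz inequality, using $\sum\bar m_Q^{2-p}\le\|s\|_1^{2-p}$. Together with (4.9), this proves (4.6). □

LEMMA 5. *If $S(\mu)\le R^p$, there is a pair $(u,v)$ with*

$$G_\epsilon(u,v)/\lambda\le S(\mu)+C\tau R^p,\qquad\|u-\mu\|_*\le C\tau R,\qquad\|u\|_1\le|\mu|(\Omega).$$

*Proof.* Keep the constant part of $\mu$, and merge the atoms in each cube of a grid at its center. This does not increase $S$, and it changes $\mu$ by at most $C\tau R$ in $\|\cdot\|_*$. The radii $r_i$ that Lemma 1 assigns to the new masses $|m_i|$ satisfy $\sum r_i^{N-1}\le C\rho^{N-1}$.

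Delete the atoms with $r_i<\tau\rho$. Their total variation is at most $C\tau\rho^N/\kappa=C\tau R$. Replace the others by signed dots. The supports have radius at most $C\tau^2<\ell/2$, so they are disjoint. Since $\epsilon/r_i\le\tau$, each dot costs at most $\lambda|m_i|^p(1+C\tau)$. □

THEOREM 2. *If $\epsilon^{2N+1}\ll o_\epsilon\ll\epsilon$, then $G_\epsilon/\lambda$ Γ-converges to $S$, with compactness, in the following sense.*

*(i) If $u_\epsilon\to\mu$ weak\*, then $\liminf G_\epsilon(u_\epsilon,v_\epsilon)/\lambda\ge S(\mu)$ for all $v_\epsilon$.*

*(ii) If $S(\mu)<\infty$, there are pairs with $u_\epsilon\to\mu$ weak\* and $G_\epsilon(u_\epsilon,v_\epsilon)/\lambda\to S(\mu)$.*

*(iii) If $G_\epsilon(u_\epsilon,v_\epsilon)/\lambda$ and $\int u_\epsilon$ are bounded, then $u_\epsilon$ is bounded in $L^1$.*

*Proof.* We use the lemmas with $R$ fixed. Part (iii) follows from (4.5). In (i) we may assume that the rescaled energies are bounded. The measures of Lemma 4 are then bounded and converge weak\* to $\mu$, so (4.4) and the lower semicontinuity of $S$ give the claim. Part (ii) follows from Lemma 5 and (i). □

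One might try to avoid the collapse in Theorem 1 by increasing the weight of the regularizer. At the scale $1/\lambda$ this produces halftones for every kernel and datum, including pill-box blur with impulsive noise.

COROLLARY 1. *Assume (4.1), fix $\gamma>0$, and let $(u_\epsilon,v_\epsilon)$ minimize $\Phi+(\gamma/\lambda)G_\epsilon$. Then $u_\epsilon$ is bounded in $L^1$, its weak\* limit points minimize $\mathcal J_\gamma$, and its $L^1$ distance from the set of halftones tends to zero.*

*Proof.* Comparison with the pair $(0,1)$ shows that Theorem 2(iii) applies. Suppose that $u_\epsilon\to\mu$ weak\* along a subsequence. By (i), (ii) and the continuity of $\Phi$, the measure $\mu$ minimizes $\mathcal J_\gamma$, and $G_\epsilon(u_\epsilon,v_\epsilon)/\lambda\to S(\mu)$. The measures of Lemma 4 also converge to $\mu$. Hence (4.4) and lower semicontinuity force $\Delta\to0$, and (4.6) applies. □

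**5. Structure of the Minimizers.** We return to $\mathcal F_\epsilon$ with its fixed weights. The fidelity term must now be controlled up to $o(\lambda)$, which is far more precise than Lemmas 4 and 5 allow. For a smooth kernel, the error can be corrected by a coarse lattice of light spikes or dots. Let

$$K_n=\{-n,\dots,n\}^N,\qquad\Lambda_n=\big((2n+1)^{-1}\mathbb Z^N\big)/\mathbb Z^N,\qquad n\ge1.$$

LEMMA 6. *Let $h\in C^\infty(\Omega)$, and let $\nu$ be a probability measure with $|\hat\nu|\ge1/2$ on $K_n$. For every $T\in\mathcal M$ there are real weights $w_x$, $x\in\Lambda_n$, with $|w_x|\le Cn\|T\|_*$ and*

$$\Big\|h*\Big(T-\nu*\sum_xw_x\delta_x\Big)\Big\|_\infty\le C\|T\|_*\sum_{k\notin K_n}|k|\,|\hat h(k)|.\tag{5.1}$$

*The constants depend only on $N$.*

*Proof.* Take

$$w_x=(2n+1)^{-N}\sum_{k\in K_n}\frac{\hat T(k)}{\hat\nu(k)}e^{2\pi ik\cdot x}.\tag{5.2}$$

The $k$th Fourier coefficient of $\nu*\sum w_x\delta_x$ is $\hat\nu(k)\hat T(k')/\hat\nu(k')$, where $k'\in K_n$ and $k'\equiv k$ modulo $2n+1$. It equals $\hat T(k)$ on $K_n$. Elsewhere its modulus is at most $2(1+|k|)\|T\|_*$, because $|k'|\le|k|$. □

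THEOREM 3. *Let $\epsilon^a\le o_\epsilon\ll\epsilon$ for some $a<2N+1$. Assume that $h\in C^\infty(\Omega)$ and that $\Phi$ attains its infimum on $\mathcal M$. There is $\theta=\theta(N,a)>0$ such that, for small $\epsilon$,*

$$|\min\mathcal F_\epsilon-\inf\mathcal J_\lambda|\le\lambda\kappa^\theta.\tag{5.3}$$

*Moreover, for every minimizer $(u_\epsilon,v_\epsilon)$ there are a constant $c_\epsilon$, finitely many balls $B_i$ and signs $\sigma_i$ with*

$$\Big\|u_\epsilon-c_\epsilon-(N-1)\sqrt{\frac{\alpha\epsilon}{\beta o_\epsilon}}\,\sum_i\sigma_i\mathbf 1_{B_i}\Big\|_{L^1(\Omega)}\le\kappa^\theta,\tag{5.4}$$

*and there is $\mu_\epsilon\in\mathcal M$ with $\|u_\epsilon-\mu_\epsilon\|_*\le\kappa^\theta$ and $\mathcal J_\lambda(\mu_\epsilon)\le\inf\mathcal J_\lambda+\lambda\kappa^\theta$.*

The infimum of $\Phi$ is attained if $g=h*u_0$ for some $u_0\in\mathcal M$. It is also attained for every $g$ if $h$ is band-limited, that is, a trigonometric polynomial, since the convolution then has finite-dimensional range.

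*Proof.* Necessarily $a>1$. We have $\epsilon\le C\kappa^{2/(a-1)}$ and $2/(a-1)>1/N$. Therefore $\kappa^{1/(4N)}\le\tau\le\kappa^{\theta_0}$ for some $\theta_0=\theta_0(N,a)>0$. Set

$$n=\lceil\tau^{-1/(80N)}\rceil,\qquad R=n^{(N+1)/p}\le n^{2N+2},\qquad\xi=n^{3N+2}\tau^{1/4}.$$

For small $\epsilon$,

$$R\le\kappa^{-1/2},\qquad n\tau R\le1,\qquad\kappa^2\le\lambda\xi,\qquad R^2\xi\le n^{7N+6}\tau^{1/4}\le C\tau^{1/8}.\tag{5.5}$$

The kernel is smooth and $n$ is at least a fixed positive power of $1/\kappa$. Hence the right side of (5.1) is at most $\kappa^2$ for small $\epsilon$ whenever $\|T\|_*$ stays bounded.

First apply Lemma 6 with $\nu=\delta_0$ and with $T$ a minimizer of $\Phi$. This gives

$$\inf\mathcal J_\lambda\le\Phi_0+\kappa^2+C\lambda n^{N+p}\le\Phi_0+\lambda R^p/4.\tag{5.6}$$

For the upper bound, choose $\mu$ with $\mathcal J_\lambda(\mu)\le\inf\mathcal J_\lambda+\kappa^2$. By (5.6), $S(\mu)\le R^p/2$. Let $(u,v)$ be given by Lemma 5, and put $T=\mu-u$. For every admissible $\nu$, the weights of Lemma 6 are bounded by $m_1=C_1n\tau R$, with a fixed constant $C_1$.

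Let $(b,v_b)$ be a dot of mass $m_1$. Its radius $r$ is a constant times $(n\tau)^{1/N}\rho$, so $\epsilon\le r\le C\tau^2$ by (4.2). Thus $G_\epsilon(b,v_b)\le C\lambda m_1^p$. Since $n\tau^2\to0$, the measure $\nu=b/m_1$ is admissible in Lemma 6. The function

$$u'=u+\sum_{x\in\Lambda_n}\frac{w_x}{m_1}\,b(\cdot-x)$$

then satisfies $\Phi(u')\le\Phi(\mu)+\kappa^2$ by (2.3). With $v'$ the superposed phase field, (3.1) gives

$$G_\epsilon(u',v')/\lambda\le\Big(\big(S(\mu)+C\tau R^p\big)^{1/2}+Cn^Nm_1^{p/2}\Big)^2\le S(\mu)+C\xi.$$

Here we used $R^p=n^{N+1}$ and $1/2\le p<1$. Consequently,

$$\min\mathcal F_\epsilon\le\inf\mathcal J_\lambda+C\lambda\xi.\tag{5.7}$$

For the lower bound, let $(u_\epsilon,v_\epsilon)$ be a minimizer. By (5.6) and (5.7), $G_\epsilon(u_\epsilon,v_\epsilon)\le\lambda R^p$. Now let $\mu$, $U$ and $\Delta$ be given by Lemma 4. Apply Lemma 6 with $T=u_\epsilon-\mu$ and $\nu=\delta_0$, and put $\mu_\epsilon=\mu+\sum w_x\delta_x$. Then

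$$\Phi(\mu_\epsilon)\le\Phi(u_\epsilon)+\kappa^2,\qquad S(\mu_\epsilon)\le S(\mu)+Cn^N(n\tau R)^p\le S(\mu)+C\xi,$$

and $\|u_\epsilon-\mu_\epsilon\|_*\le Cn^{N+1}\tau R\le CR\xi$. By (4.4),

$$\inf\mathcal J_\lambda\le\mathcal J_\lambda(\mu_\epsilon)\le\min\mathcal F_\epsilon-\lambda\Delta+C\lambda\xi.\tag{5.8}$$

Comparing (5.7) and (5.8), we find that $\min\mathcal F_\epsilon$ and $\mathcal J_\lambda(\mu_\epsilon)$ are both within $C\lambda\xi$ of $\inf\mathcal J_\lambda$, and that $\Delta\le C\xi$. By (4.6) and (5.5),

$$\|u_\epsilon-U\|_1\le C\tau R+CR\xi^{1/2}\le C\tau^{1/16}.$$

All claims follow with $\theta=\theta_0/17$. □

The dots in (5.4) are not negligible. If no constant minimizes $\Phi$, then (2.3) and $\Phi(u_\epsilon)\to\Phi_0$ show that $\|u_\epsilon-c_\epsilon\|_1$ stays bounded away from zero. We now apply the theorem to two kinds of blur.

COROLLARY 2. *Let $o_\epsilon$ be as in Theorem 3. Let $h$ have exactly $d<\infty$ nonzero Fourier coefficients, let $g\in L^1$ be arbitrary, and put $S_0=\inf\{S(\mu):\Phi(\mu)=\Phi_0\}$. Then $S_0<\infty$ and*

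$$\min\mathcal F_\epsilon=\Phi_0+\lambda S_0+o(\lambda).$$

*The minimizers $u_\epsilon$ are bounded in $L^1$. Each weak\* limit point attains $S_0$ and is a constant plus at most $d-1$ Dirac masses.*

*Proof.* For large $n$ the error in (5.1) vanishes, so $S_0<\infty$. By (5.3),

$$G_\epsilon(u_\epsilon,v_\epsilon)\le\min\mathcal F_\epsilon-\Phi_0\le\lambda(S_0+\kappa^\theta).$$

Theorem 2 gives boundedness. Along a subsequence with limit $\mu$, we have $\Phi(\mu)=\Phi_0$ and $S_0\le S(\mu)\le\liminf G_\epsilon(u_\epsilon,v_\epsilon)/\lambda\le S_0$. This also proves the expansion.

Suppose that $\mu$ has $d$ distinct atoms $x_1,\dots,x_d$. The functions $h*(\delta_{x_i}-1)$ lie in a real space of dimension $d-1$. Hence some nontrivial combination $\nu$ of the measures $\delta_{x_i}-1$ satisfies $h*\nu=0$. But $t\mapsto S(\mu+t\nu)$ is strictly concave near zero, which contradicts the minimality of $\mu$. □

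COROLLARY 3. *Let $o_\epsilon$ be as in Theorem 3. Let $\hat h(k)=e^{-t|k|^2}$ with $t>0$, and let $g=h*u_0$ with $u_0\in L^2(\Omega)$ nonconstant. Then, for small $\epsilon$,*

$$C^{-1}\lambda\sqrt{|\log\lambda|}\le\min\mathcal F_\epsilon-\sqrt\eta\le C\lambda\sqrt{|\log\lambda|}.$$

*Proof.* By (5.3), it suffices to estimate $\inf\mathcal J_\lambda$. Write $L=\sqrt{|\log\lambda|}$. Apply Lemma 6 with $T=u_0$, $\nu=\delta_0$ and $n=\lceil C_2L\rceil$, where $C_2$ is so large that the error in (5.1) is at most $\lambda$. By (5.2) and Parseval's identity, $\sum w_x^2\le(2n+1)^{-N}\|u_0\|_2^2$. Hölder's inequality gives $\sum|w_x|^p\le(2n+1)\|u_0\|_2^p$, and the upper bound follows.

Conversely, let $\mu=c+\sum m_i\delta_{x_i}$ satisfy $\mathcal J_\lambda(\mu)\le\sqrt\eta+\sqrt\lambda$. By (2.3), $\|h*(\mu-u_0)\|_1\le C\lambda^{1/4}$. Hence

$$|\hat\mu(k)-\hat u_0(k)|\le C\lambda^{1/8}\qquad\text{for }|k|\le j:=L/\sqrt{8t}.$$

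Let $\varphi$ be a Schwartz function of integral one whose Fourier transform is supported in the unit ball. Let $\varphi_j$ be the periodization of $j^N\varphi(jx)$. Then $\|\varphi_j*\mu-u_0\|_1\to0$ uniformly over such $\mu$. By the subadditivity of $|\cdot|^p$,

$$\int_\Omega|u_0-c|^p\le S(\mu)\int_\Omega|\varphi_j|^p+o(1)\le CS(\mu)/j+o(1).$$

The left side has a positive minimum over $c$. Thus $S(\mu)\ge L/C$. □

**6. Smaller Residual Stiffness.** When $o_\epsilon\ll\epsilon^{2N+1}$, a dot of fixed mass is narrower than $\epsilon$, and capacity takes the place of perimeter. Put $q=(N-2)/N$, and define $S'$ as in (2.5) with $q$ in place of $p$. For $N=2$, this means that $S'$ counts the nonzero atoms. Set

$$\lambda'=2N^2\Big(\frac{(N-2)\omega_N}{N+2}\Big)^{2/N}\alpha\epsilon\kappa^q\quad(N\ge3),\qquad\lambda'=\frac{8\pi\alpha\epsilon}{(a-5)|\log\epsilon|}\quad(N=2).$$

THEOREM 4. *Let $N\ge3$ and $0<o_\epsilon\ll\epsilon^{2N+1}$, or let $N=2$ and $o_\epsilon=\epsilon^a$ with $a>5$. Then statements (i) and (ii) of Theorem 2 hold with $\lambda'$ and $S'$ in place of $\lambda$ and $S$.*

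*Proof.* Among functions in $H_0^1(B_r)$ with integral $\kappa m$, a multiple of $r^2-|x|^2$ has the least Dirichlet integral, namely

$$I(r,m)=\frac{N(N+2)\kappa^2m^2}{\omega_Nr^{N+2}}.$$

For $N\ge3$, the capacity of $B_r$ is $N(N-2)\omega_Nr^{N-2}$, and for $m>0$

$$\alpha\epsilon\min_{r>0}\big\{I(r,m)+N(N-2)\omega_Nr^{N-2}\big\}=\lambda'm^q.\tag{6.1}$$

The minimum is attained when $\omega_Nr^N=\frac{N+2}{N-2}\kappa m$.

We first prove the upper bound in (ii). By superposition and a diagonal argument, it suffices to treat one atom of mass $m>0$. Let $u$ be the multiple of $(r^2-|x|^2)_+$ with integral $m$. Let $v$ be zero in $B_r$, one outside $B_{r'}$, and harmonic in between. Then

$$G_\epsilon(u,v)\le\alpha\epsilon\Big(I(r,m)+\int|\nabla v|^2+\frac{\omega_Nr'^N}{4\epsilon^2}\Big).$$

For $N\ge3$, take the optimal radius $r\ll\epsilon$ of (6.1) and $r'=r(\epsilon/r)^{1/N}$. For $N=2$, take $r=\sqrt\kappa\,|\log\epsilon|$ and $r'=\epsilon/|\log\epsilon|$, and use

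$$\int|\nabla v|^2=\frac{2\pi}{\log(r'/r)},\qquad\log\frac\epsilon{\sqrt\kappa}=\frac{a-5}4|\log\epsilon|+O(1).$$

In both cases $G_\epsilon(u,v)\le(1+o(1))\lambda'm^q$.

For (i), we may assume that $G:=G_\epsilon(u_\epsilon,v_\epsilon)\le C\lambda'\le C\epsilon^{N-1}$ and that $G/\lambda'$ converges. The medians of $u_\epsilon$ are bounded. After subtracting them and passing to a subsequence, we may assume that they vanish. Lemma 2 then gives

$$|\{|u_\epsilon|>1\}|\le C\epsilon G\le C\epsilon^N,\qquad\operatorname{sign}(u_\epsilon)(|u_\epsilon|-2)_+\overset{*}{\rightharpoonup}\mu.\tag{6.2}$$

With $\chi$ as in Lemma 4, define

$$Z=1-\tfrac12(1-\chi(u_\epsilon))v_\epsilon+\kappa(|u_\epsilon|-2)_+.$$

On $\{|u_\epsilon|\le2\}$ we have $|\nabla Z|\le|\nabla v_\epsilon|+v_\epsilon|\nabla u_\epsilon|$, and elsewhere $|\nabla Z|=\kappa|\nabla u_\epsilon|$. Hence $\alpha\epsilon|\nabla Z|^2\le(1+\alpha\epsilon/\beta)\Theta$. Hölder's inequality and (2.6), applied to $(Z-1)_+^2$, give

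$$\int(Z-1)_+^2\le C|\{Z>1\}|^{2/N}\int|\nabla Z|^2\le C\epsilon G.$$

Together with (3.2) and (6.2), this yields $\int Z^2\le C\epsilon G$.

Fix disjoint compact sets $E_1,\dots,E_J$ of diameter less than $1/4$, with $|\mu|(E_j)>0$. Choose smooth cutoffs $0\le\zeta_j\le1$, equal to one near $E_j$ and supported in small disjoint neighborhoods. Regard $z_j=\zeta_jZ$ as functions on $\mathbb R^N$. The preceding estimates and (6.2) give

$$\alpha\epsilon\sum_j\int|\nabla z_j|^2\le(1+o(1))G,\qquad m_j:=\frac1\kappa\int(z_j-1)_+\ge|\mu|(E_j)-o(1).$$

Replace $z_j$ by its symmetric decreasing rearrangement, which does not increase the Dirichlet integral [17]. Write $\{z_j>1\}=B_r$. For $N\ge3$, splitting the integral at $\partial B_r$ and using (6.1) gives $\alpha\epsilon\int|\nabla z_j|^2\ge\lambda'm_j^q$.

For $N=2$, the bound $I(r,m_j)\le\int|\nabla z_j|^2\le C$ gives $r\ge\sqrt\kappa/C$. Fix $t\in(0,1)$. Since $\int z_j^2\le C\epsilon^2$, we have $z_j\le t$ outside $B_{C\epsilon/t}$. Therefore

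$$\alpha\epsilon\int|\nabla z_j|^2\ge\frac{2\pi\alpha\epsilon(1-t)^2}{\log\big(C\epsilon/(t\sqrt\kappa)\big)}=(1+o(1))(1-t)^2\lambda'.$$

Letting $\epsilon\to0$ and then $t\to0$, we obtain in all dimensions

$$\lim G/\lambda'\ge\sum_j|\mu|(E_j)^q.$$

If $\mu$ had a nonzero nonatomic part, then for every $J$ we could choose the sets with $|\mu|(E_j)\ge c_0/J$, where $c_0>0$ is independent of $J$. The sum would be unbounded, since $q<1$. Thus $\mu$ is purely atomic. Taking the $E_j$ to be single atoms proves (i), and this also completes (ii). □

**7. Summary.** We studied periodic Ambrosio–Tortorelli deconvolution with no bound on the gray levels. The residual stiffness leaves no trace in the classical Γ-limit, but it determines the effective regularizer. In the plane, with $o_\epsilon=\epsilon^a$, this is an $\ell^{1/2}$ penalty on spikes for $1<a<5$ and an $\ell^0$ penalty for $a>5$. Under the assumptions of Theorem 3, the planar global minimizers are asymptotically halftones of amplitude $\sqrt{\alpha\epsilon/(\beta o_\epsilon)}$.

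For nonsmooth kernels, or when the fidelity term has no minimizer, the halftone structure was proved only with the rescaled weight of Corollary 1. Below the threshold we identified the Γ-limit but not the shape of minimizers, and we did not compute the limit for $o_\epsilon$ of order $\epsilon^{2N+1}$. The results concern global minimizers of the continuous functional. They do not assert that the iteration of [3], run on a fixed pixel grid, reaches them.
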